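# Exact bounds on the global state of a passive trusted party in asynchronous contract signing

Claude

*Autonomous unpublished manuscript*

## Abstract

Kremer and Künnemann used their calculus with global state to verify a two-party contract signing protocol for an unbounded number of contracts. Their trusted party keeps one of three statuses per contract and updates it under a lock. We determine how far this use of state can be reduced or extended.

We consider asynchronous protocols that are optimistic, timely, and fair against any number of dishonest signers. The trusted party is *passive*: it has no clock, and it only replies to the signer who contacts it. For $m$ contracts with disjoint groups of $n\ge2$ signers, and no probability of failure, the least possible number of states of the trusted party is exactly
$$(2^{n-1}+1)^m .$$
The lower bound holds for any number of rounds and any cryptographic primitives. The upper bound is attained by a process of the calculus, with ideal signatures. Thus three statuses are optimal for two signers, one contract with $n$ signers takes exactly $n$ bits, and sharing state between contracts saves nothing.

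The linear bound survives a negligible probability of failure. If the main protocol has polynomially many steps and the trusted party has at most $(1-\delta)n$ mutable bits, for a constant $\delta>0$, then an attack that only restarts honest code succeeds with inverse polynomial probability.

## 1 Introduction

Some security protocols depend on a database whose entries change over time. Kremer and Künnemann [12] added a store and locks to the applied pi calculus and translated the resulting processes into input for the tamarin prover. Their store has unboundedly many cells. This let them verify, for any number of contracts, that the trusted party in the protocol of Garay, Jakobsson and MacKenzie (GJM) [8] never both aborts and resolves a contract. The earlier analysis with StatVerif [1] covered one contract and relied on a manual argument for the general case.

In that model each contract has its own cell, which is undecided, aborted or resolved. It is natural to ask whether this much state is needed. A different protocol might use two statuses, or pack several contracts into fewer bits than they take separately. One may also ask whether a small set of statuses suffices for more than two signers. The known multi-party protocols keep a record of the signers who have contacted the trusted party. A designer could hope to replace this record by a counter or a hash, or to hand it to the signers as signed tickets, perhaps at the price of more rounds.

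We show that none of this helps when the trusted party is passive.

**Our contributions.** Our main result concerns the protocols defined in Section 3.

> **Theorem 1.** Let $n\ge2$ and $m\ge1$. Consider asynchronous protocols for $m$ contracts with disjoint groups of $n$ signers and a passive trusted party, which are optimistic and, on every execution, timely and fair against any number of dishonest signers. In every such protocol the trusted party has at least $(2^{n-1}+1)^m$ states. With ideal signatures, there is such a protocol in which it has at most this many.

For $n=2$ the bound is $3^m$, the number of configurations of the status database in [12]. The attacker in the lower bound only saves local states of dishonest signers and restarts their honest code from them. The bound therefore holds for every equational theory and every format of messages.

Theorem 2 treats a single contract with probabilistic participants, where the trusted party may also hold any amount of immutable secret data. It shows that negligible failure still requires $(1-o(1))n$ mutable bits, when the number of steps and the security parameter are polynomially related to $n$. In Section 7 we also show that locks cannot be removed if recovery uses a bounded number of requests, and that passivity cannot be dropped from Theorem 1.

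These results bound the state in any model of this service. They are not bounds on the cost of the translation in [12] or of proof search.

**Related work.** The closest result is due to Pfitzmann, Schunter and Waidner [18], who showed that the trusted party of an asynchronous optimistic protocol cannot be stateless. We know of no earlier bound that grows with the number of signers, and of no exact bound.

Other lower bounds concern communication. Garay and MacKenzie [9] showed that linearly many rounds are needed. Mauw, Radomirović and Torabi Dashti [15] proved a quadratic bound on the number of messages in totally ordered protocols, and Mauw and Radomirović [14] treated partially ordered ones. The last two works use the *abort chaining* attacks of Mukhamedov and Ryan [16], in which dishonest signers take turns obtaining an abort and then continue the protocol. We use abort chains too, against an arbitrary trusted party. The new step is to continue a chain from any history that leads to the same state, which lets us read the coalition off that state.

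Our protocol follows the established design of [3, 11, 16]: signers exchange rounds of promises, and an abort is overturned only when its recipients have been shown to cheat. What we add is a decision rule that needs no record of rounds or messages, and none of the last signer.

Arguments about a critical step go back to [7] and, in probabilistic form, to Cleve [5]. Cloned processes were used for space lower bounds in [6]. Section 7.2 applies the impossibility of consensus from registers [10, 13], in the spirit of [17]. Backes et al. [2] extended the calculus of [12] to verify liveness properties of fair exchange protocols.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, and $H$ for the binary entropy function. For $0<\lambda\le1/2$, at most $2^{H(\lambda)n}$ subsets of $[n]$ have size at most $\lambda n$.

**The calculus.** Besides the operators of the applied pi calculus, processes of [12] can use a shared partial map from terms to terms. The constructs `insert M,N` and `delete M` modify the cell $M$. The construct `lookup M as x in P else Q` reads it, and runs $Q$ if it is undefined. The constructs `lock M` and `unlock M` provide mutual exclusion. Only the upper bound and Section 7.2 refer to this syntax.

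## 3 Contract signing with explicit state

### 3.1 Protocols and their properties

A trusted party $T$ serves $m$ given contracts. Each contract has its own group of $n$ signers, and the groups are disjoint. A fixed predicate says which messages are *valid contracts*. The attacker controls the dishonest signers and may delay messages between signers indefinitely. Messages between a signer and $T$ are eventually delivered.

The signers execute a *main protocol*. At any moment a signer may leave it for good and start *recovery*. The outcome is *sign* if the signer ends up holding a valid contract, and *abort* otherwise. We include two trivial cases. A signer who has taken no step declines, with outcome abort. A signer who has completed the main protocol has outcome sign.

We require the following for each contract.

- **Optimism.** The main protocol has a finite execution, with honest signers and without $T$, at whose end every signer has completed it and holds a valid contract.
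- **Timeliness.** An honest signer who starts recovery reaches an outcome by communicating with $T$, even if no other signer takes a further step.
- **Fairness.** If an honest signer has outcome abort, then nobody holds a valid contract, before or afterwards. This holds even if all other signers are dishonest.

The party $T$ is **passive** if it has no clock, acts only when it receives a request, and sends only a reply to the requester. A recovery may involve many requests.

Immutable data, such as keys, is free of charge. The **state** of $T$ is everything else that it retains between requests. In the calculus this includes the store, stored facts, locks and unfinished threads, but not unused copies of replicated processes. We count the states that can arise when requests are served one at a time.

### 3.2 Recovery systems

The lower bound uses only the following abstraction.

**Definition 1 (Recovery system).** A recovery system with $n$ signers and $m\ge0$ contracts has a finite set $Q$ of states and an initial state $q_0\in Q$. Each contract has

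- a *schedule* $\sigma_1,\dots,\sigma_L\in[n]$, and
- for each signer $i\in[n]$ and *time* $0\le t\le L$, a *run* $(i,t)$, which is a map $Q\to Q\times\{\text{sign},\text{abort}\}$.

A *history* is a finite sequence of runs, of any contracts, executed from $q_0$. Each contract satisfies three conditions.

- **(R1)** If $i\ne\sigma_t$, then $(i,t)$ and $(i,t-1)$ are the same map.
- **(R2)** The run $(i,0)$ aborts from every state, and $(i,L)$ signs from every state.
- **(R3)** Suppose that in some history all runs of this contract have time at most $t$. Suppose also that signer $a$ of this contract has exactly one run, that this run is $(a,t)$, and that it aborts. Then no run of this contract in the history signs.

The times in a history need not increase.

**Lemma 1.** A protocol as in Theorem 1 whose trusted party has finitely many states yields a recovery system with at most as many states.

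*Proof.* For each contract fix an execution given by optimism, and let $\sigma_t$ be the signer who takes step $t$. The *snapshot* of $i$ at time $t$ is its local state after $t$ steps. The run $(i,t)$ starts recovery from this snapshot and communicates only with $T$.

For each snapshot and each state of $T$, choose one terminating execution of recovery, and let the run return its final state and outcome. There may be none, since $T$ may ignore a cheater. In that case let the run abort and leave the state unchanged. Conditions (R1) and (R2) are immediate. The choice of fresh names during recovery is immaterial, because a $T$ that retained such a name would have infinitely many states.

Dishonest signers can carry out any history. They save their snapshots, restart from them, and skip the runs that have no terminating execution. So the states reached by histories are states of $T$, and we take these as $Q$.

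For (R3), let $a$ be the only honest signer. Execute $t$ steps of the main protocol of its contract, and the whole main protocol of every other contract. This does not involve $T$. Then carry out the history, with $(a,t)$ as the actual recovery of $a$. By timeliness this run is not one of the skipped ones, so $a$ really has outcome abort. By fairness, no run of its contract signs. ∎

## 4 A trusted party with $2^{n-1}+1$ states per contract

### 4.1 Definition of the protocol

Let the identifier $c$ specify the text and the signers. An honest signer runs the protocol at most once for $c$. Signatures are unforgeable, and signed messages of different kinds carry different tags.

**Main protocol.** There are positions $u=1,\dots,n^2$. Position $u$ belongs to the signer $i\in[n]$ with $i\equiv u\pmod n$. The *promise* $p_u$ is that signer's signature on $(\mathsf{promise},c,u)$, and the *chain of length $u$* is $p_1,\dots,p_u$.

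The owner of $u$ checks the chain of length $u-1$, appends $p_u$, and forwards the result to the next signer. At position $n^2$, signer $n$ sends the chain to everybody. A valid contract is either the chain of length $n^2$ or $T$'s signature on $(\mathsf{resolved},c)$.

**Recovery.** A signer who has made no promise declines. Otherwise, suppose signer $i$ has not completed the main protocol and its last promise is $p_u$. It sends $T$ the chain of length $u$ together with its signature on $(\mathsf{recover},c,u)$. It accepts as a reply either a valid contract or an *abort token*, which is $T$'s signature on $(\mathsf{aborted},c,i)$.

**The trusted party.** The cell $c$ holds either $\mathsf{resolved}$ or a set $A\subseteq[n-1]$, initially empty. Put
$$\theta(A)=(|A|+1)\,n .$$
On a correctly signed request of signer $i$ for one of its positions $u$, the party $T$ acts as follows.

| Current value | Condition | New value | Reply |
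|---|---|---|---|
| $\mathsf{resolved}$ | none | $\mathsf{resolved}$ | contract |
| $A$ | $u\ge\theta(A)$ | $\mathsf{resolved}$ | contract |
| $A$ | $u<\theta(A)$ | $(A\cup\{i\})\setminus\{n\}$ | abort token for $i$ |

In the calculus, the empty set is represented by an undefined cell and the other values by public constants. For each $c$ and $u$ there is a process

```
! in(request); if request is correct for (c,u) then
    lock c;
    lookup c as s in D(s) else D(∅)
```

Here `D` is a finite nest of conditionals implementing the table. Each branch inserts the new value if it has changed, executes `unlock c`, and outputs the reply. No parallel composition or replication occurs while the lock is held, as the translation in [12] requires.

**Example 1.** For $n=2$ the values are $\emptyset$, $\{1\}$ and $\mathsf{resolved}$. They play the roles of undecided, aborted and resolved.

**Example 2.** For $n\ge3$, the set cannot be replaced by a counter of requests. A dishonest signer 1 could repeat its first request until the threshold exceeds $n^2$, and then continue the main protocol. An honest signer 2 would be told to abort after its last promise, while the others complete the chain.

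### 4.2 Correctness of the protocol

**Proposition 1.** With ideal signatures this protocol is optimistic, timely and fair. Its trusted party is passive and has at most $(2^{n-1}+1)^m$ states.

*Proof.* Optimism, passivity and the count are clear. Timeliness holds because $T$ answers every correct request. For fairness, let $i$ be an honest signer with outcome abort.

If $i$ declined, then $p_i$ is never produced, so no chain has length $n$ or more. Since $\theta(A)\ge n$ for every $A$, the party $T$ never resolves. No valid contract of either kind exists.

Otherwise $i$ made a single request, for some position $u$, and received an abort token. Consider the first time that $T$ served this request. The value $\mathsf{resolved}$ is permanent and produces no abort tokens. Hence the third row was applied, and $T$ had not resolved earlier.

Let $A$ and $A'$ be the values before and after this step. We claim that
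$$u+n\le\theta(A')\le n^2 .$$
The second inequality holds because $|A'|\le n-1$. For the first, there are two cases.

- If $i<n$, then $i\notin A$, because only a request of $i$ can add it. So $\theta(A')=\theta(A)+n>u+n$.
- If $i=n$, then $u$ and $\theta(A)$ are multiples of $n$ and $u<\theta(A)=\theta(A')$.

The promise $p_{u+n}$ belongs to $i$ and is never produced, so every chain is shorter than $u+n$. In particular the full chain does not exist. The stored set can only grow, so no request ever meets the threshold, and $T$ never resolves. ∎

## 5 The lower bound

The lower bound in Theorem 1 follows from Lemma 1 and the next statement.

**Proposition 2.** A recovery system with $n\ge2$ signers and $m$ contracts has at least $(2^{n-1}+1)^m$ states.

We state three lemmas and derive the proposition from them. The lemmas are proved in Appendix A.

Fix one contract. We call its runs *own* and all other runs *foreign*. From now on, $(i,t)$, $\sigma$ and $L$ refer to this contract. The first lemma is the basis of an induction on $m$.

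**Definition 2 (Trap).** A set $X\subseteq Q$ is a *trap* if the following hold.

1. Some sequence of own runs leads from $q_0$ into $X$.
2. Whenever a foreign run leads from a state of $X$ to a state $q$, some sequence of own runs leads from $q$ into $X$.

The sequences may be empty.

**Lemma 2.** Every trap is the state set of a recovery system with $n$ signers and $m-1$ contracts.

We construct one trap for each coalition of signers. For a state $q$, let $\tau(q)$ be the least time at which some own run signs from $q$. By (R2), $1\le\tau(q)\le L$. By (R1), the only signer whose run signs from $q$ at that time is
$$\ell(q):=\sigma_{\tau(q)} .$$
We write $t_0=\tau(q_0)$.

**Definition 3 (Reaching and protecting).**

- A set $A\subseteq[n]$ *reaches $q$ by time $t$* if some history ends in $q$ and all its own runs are by members of $A$ and have time at most $t$.
- A signer $a$ *protects $q$ at time $t$* if some history ends in $q$, all its own runs have time at most $t$, and its only own run by $a$ is $(a,t)$, which aborts.

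Let $v_A(q)$ be the largest $t$ such that $A$ reaches $q$ by time $t$ and some $a\in A$ protects $q$ at time $t$. If there is none, put $v_A(q)=-\infty$. The two properties may be witnessed by different histories. Informally, $v_A$ measures how far the coalition $A$ has carried an abort chain.

Let $X_\emptyset$ be the set of states reached from $q_0$ by foreign runs alone. For $A\ne\emptyset$, let
$$X_A=\{q\in Q:\ v_A(q)\ge t_0-1\text{ and no own run leads from $q$ to a state with larger }v_A\}.$$

The central lemma says that a state at which a chain is stuck determines the coalition, up to one signer.

**Lemma 3.** Each $X_A$, for $A\subseteq[n]$, is a trap. Every state belongs to at most two of these $2^n$ sets.

The last lemma accounts for the additional value $\mathsf{resolved}$.

**Lemma 4.** There is a trap $X^+$ disjoint from $X_\emptyset$ with the following properties.

1. If $n\ge3$, it is disjoint from every $X_A$.
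2. If $n=2$, there is a further trap $X^-$ disjoint from both $X_\emptyset$ and $X^+$.

*Proof of Proposition 2.* We use induction on $m$. For $m=0$ the claim is that $Q$ is nonempty. For $m\ge1$, put $f=(2^{n-1}+1)^{m-1}$. By Lemma 2 and the induction hypothesis, every trap has at least $f$ elements.

If $n=2$, Lemma 4 gives three disjoint traps, so $|Q|\ge3f$. If $n\ge3$, Lemmas 3 and 4 give
$$2^nf\le\sum_{A\subseteq[n]}|X_A|\le2\,(|Q|-|X^+|)\le2\,(|Q|-f).$$
Hence $|Q|\ge(2^{n-1}+1)f$. ∎

Together with Lemma 1 and Proposition 1, this proves Theorem 1.

## 6 Protocols that may fail

The attacker of Section 5 depends on the entire transition table of $T$. This leaves open whether secret keys, hashing and a negligible probability of failure permit a much smaller state. We now give an efficient attack that rules this out.

Consider one contract and a passive $T$. All participants may toss coins, and a setup phase may give them arbitrary correlated data, including immutable secrets for $T$. We assume:

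- Under a fixed schedule $\sigma_1,\dots,\sigma_L$, honest signers complete the main protocol with probability 1, without $T$.
- $T$ answers every request, possibly with a refusal.
- Recovery halts after a bounded number of steps. If it has not obtained a valid contract by then, its outcome is abort.

Runs are defined from snapshots as in Lemma 1, and each execution of a run uses independent coins.

**Definition 4 (Rewinding attack).** A *rewinding attack* is a fixed sequence of runs together with a signer $h$. The sequence contains exactly one run of $h$, say $(h,t)$. If $t^*$ is the largest time in the sequence, then $h\notin\{\sigma_{t+1},\dots,\sigma_{t^*}\}$. The attack *succeeds* if the run of $h$ aborts and some other run signs.

To carry out the attack, corrupt everyone except $h$, execute $t^*$ steps of the main protocol, and perform the runs. The signer $h$ behaves honestly throughout. On success it ends without a contract while the attacker holds one.

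> **Theorem 2.** For all constants $\delta>0$ and $d\ge1$ there is a constant $C$ such that the following holds for all sufficiently large $n$. If a protocol as above has $L\le n^d$ and its trusted party has at most $2^{(1-\delta)n}$ states, then some rewinding attack with at most $n^{d+1}$ runs succeeds with probability at least $n^{-C}$.

The proof is in Appendix B. The attack can be sampled efficiently from the schedule alone, so no computational assumption prevents it.

Suppose that $n$ is polynomially related to the security parameter and the protocol runs in polynomial time. Then negligible failure requires $(1-o(1))n$ mutable bits. Conversely, the proof of Proposition 1 uses only unforgeability, so $n$ bits suffice with ordinary signatures.

Theorem 2 does not exclude protocols that accept an inverse polynomial probability of failure, in the style of [4]. We do not claim that our exponent $C$ is optimal.

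## 7 Case studies

### 7.1 The GJM database

By Theorem 1 with $n=2$, no protocol in our model serves $m$ contracts with fewer than $3^m$ states. Thus the status database in [12] cannot be made smaller, even by changing the protocol and encoding all contracts jointly. In particular, finitely many cells over a finite set of values cannot serve an unbounded number of contracts. Three signers already need five values per contract, and four signers need nine.

The GJM protocol also aims at abuse-freeness. Our lower bounds apply to protocols with this additional property, but we do not claim it for the protocol of Section 4.

### 7.2 Locks

Kremer and Künnemann observe that their GJM model needs a lock around each update. A short reduction extends this to other protocols. It uses the theorem that two processes cannot solve consensus by a deterministic wait-free algorithm using only atomic read/write registers [10, 13].

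**Proposition 3.** Suppose that $T$ serves each request by a thread that takes boundedly many steps, never waits, and interacts with other threads only through `lookup`, `insert` and `delete`. Suppose that recovery always ends after boundedly many requests. Then, for $n\ge2$, the protocol cannot be both optimistic and fair on every execution.

*Proof.* Suppose it is both, and fix all coins and fresh names in advance. Define $t_0$ and $\ell=\sigma_{t_0}$ as in Section 5, and take $b\ne\ell$. After $t_0$ steps of the main protocol, $\ell$ signs if it recovers alone, and $b$ aborts if it recovers alone. If both recover honestly and concurrently, their outcomes agree by fairness.

Now let two processes each write their input to a register. The first then simulates the recovery of $\ell$, and the second that of $b$. Each also executes the threads of $T$ that serve its own requests. A process decides the first input on outcome sign, and the second input on outcome abort.

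This algorithm is wait-free, and the decisions agree. The outcome sign can occur only after the first process has begun its simulation, since otherwise $b$ is running alone. So the first input is available when it is needed. The same holds for the outcome abort and the second input. We have solved consensus with registers, a contradiction. ∎

### 7.3 A trusted party that is not passive

Passivity is needed in Theorem 1. Suppose that $T$ may send unsolicited messages to all signers, with eventual delivery. In the protocol of Section 4, let it store only $|A|$ or $\mathsf{resolved}$. Whenever $A$ grows, $T$ signs $(c,A)$ and sends this certificate to every signer. There is at most one certificate of each size.

If the stored size is positive, a request must carry the certificate of that size. Otherwise $T$ replies with the size, and the signer waits for that certificate and tries again. The size increases at most $n-1$ times, so recovery terminates. The fairness proof is unchanged, and $T$ has only $n+1$ states per contract.

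Here the set has moved into the channels, which must hold it for signers who may be offline. A passive trusted party cannot use them in this way.

## 8 Conclusion

For error-free asynchronous optimistic contract signing with a passive trusted party, $m$ contracts with disjoint groups of $n$ signers need exactly $(2^{n-1}+1)^m$ states. The three statuses used by Kremer and Künnemann are the case $n=2$ of this formula. For polynomial-time protocols, allowing negligible failure saves at most a vanishing fraction of the $n$ bits of one contract.

We leave open the exact trade-off between state and failure probability, and the number of states needed when abuse-freeness is also required.

## Appendix A Proofs of Section 5

**Proof of Lemma 2.** Let $X$ be a trap. Fix a sequence of own runs leading from $q_0$ into $X$, and take its end as the new initial state. For each state $q$ obtained from $X$ by one foreign run, fix a sequence $w(q)$ of own runs leading from $q$ into $X$.

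The new system has the remaining $m-1$ contracts, with their schedules. A new run performs the corresponding old run, reaching some state $q$, and then performs $w(q)$. Its outcome is that of the old run. This defines maps $X\to X\times\{\text{sign},\text{abort}\}$, which satisfy (R1) and (R2).

A history of the new system expands into a history of the old one. The expansion only adds runs of the removed contract, and it preserves the outcomes of all other runs. So (R3) is inherited. ∎

**Basic properties.** If some set reaches $q$ by time $t$, let $K(t,q)$ be the intersection of all sets that do. These are the signers who occur in every such history. The set $K(t,q)$ can only shrink as $t$ grows. We use four facts.

- **(P1)** If $a$ protects $q$ at time $t$, then no run $(b,t')$ with $b\ne a$ and $t'\le t$ signs from $q$. In particular $t<L$.

  Append the run to the witnessing history and apply (R3). The last claim follows from (R2) and $n\ge2$.

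- **(P2)** If $a$ protects $q$ at time $t$ and $a\ne\sigma_{t+1}$, then $a$ protects $q$ at time $t+1$.

  By (R1), we can replace $(a,t)$ by $(a,t+1)$ in the witnessing history.

- **(P3)** If $b\notin K(t,q)$, and $(b,t)$ aborts from $q$ and leads to $q'$, then $b$ protects $q'$ at time $t$.

  Some history ending in $q$ has own runs only at times up to $t$, and none by $b$. Append $(b,t)$ to it.

- **(P4)** Reaching and protecting are preserved by foreign runs. Hence a foreign run never decreases $v_A$.

  Append the foreign run to the witnessing histories.

**Proof of Lemma 3.**

*The sets are traps.* The set $X_\emptyset$ contains $q_0$ and is closed under foreign runs.

Let $A\ne\emptyset$. From any state with $v_A\ge t_0-1$ we can reach $X_A$ by performing own runs that increase $v_A$ for as long as one exists. This ends because $v_A<L$. For $a\in A$, the run $(a,t_0-1)$ aborts from $q_0$ and leads to a state with $v_A\ge t_0-1$. By (P4), every foreign run from $X_A$ also leads to such a state. So $X_A$ is a trap.

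*A state almost determines the coalition.* Fix $q$ and write $\tau=\tau(q)$ and $\ell=\ell(q)$. For each $A$ with $q\in X_A$, put
$$t_A=\max\{v_A(q),\ \tau-1\}.$$
We claim that
$$A\setminus\{\ell\}=K(t_A,q)\setminus\{\ell\}.\tag{1}$$

If $A=\emptyset$, both sides are empty. Let $A\ne\emptyset$ and $t=t_A$. Since $A$ reaches $q$ by time $v_A(q)\le t$, we have $K(t,q)\subseteq A$. For the other inclusion we first show that
$$t<L,\qquad\sigma_{t+1}=\ell,\qquad\text{and $(b,t)$ aborts from $q$ for every $b\ne\ell$.}\tag{2}$$

*Case 1: $t=\tau-1$.* Then (2) follows from the definitions of $\tau$ and $\ell$.

*Case 2: $t=v_A(q)\ge\tau$.* Some $a\in A$ protects $q$ at time $t$. The run $(\ell,\tau)$ signs from $q$, so (P1) forces $a=\ell$. It also gives the first and third parts of (2). If $\sigma_{t+1}\ne\ell$, then by (P2) the signer $\ell\in A$ protects $q$ at time $t+1$. This would give $v_A(q)\ge t+1$, which is false. So (2) holds.

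Now suppose that some $b\in A\setminus\{\ell\}$ is not in $K(t,q)$. By (2), the run $(b,t)$ aborts from $q$. Let $q'$ be the state it leads to. By (P3), $b$ protects $q'$ at time $t$. Since $b\ne\ell=\sigma_{t+1}$, by (P2) it also protects $q'$ at time $t+1$. Moreover $A$ reaches $q'$ by time $t+1$, because it reaches $q$ by time $t$ and contains $b$. Therefore
$$v_A(q')\ge t+1>v_A(q),$$
contradicting $q\in X_A$. This proves (1).

*At most two coalitions.* Suppose that $q\in X_A\cap X_B$, and that $\ell$ belongs to both of $A,B$ or to neither. By symmetry assume $t_A\le t_B$. Then $K(t_B,q)\subseteq K(t_A,q)$, so (1) gives $B\subseteq A$. This implies $v_B(q)\le v_A(q)$, and hence $t_B\le t_A$. So $t_A=t_B$, and (1) gives $A=B$.

Thus $q$ lies in at most one $X_A$ with $\ell\in A$ and at most one with $\ell\notin A$. ∎

**Proof of Lemma 4.** Call $q$ *resolved at time $u\ge1$* if some history ends in $q$, its only own run is $(\sigma_u,u)$, and this run signs. Foreign runs preserve this property.

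Let $q$ be resolved at time $u$, and let $b\ne\sigma_u$. Then $(b,u)$ signs from $q$, since otherwise appending it to that history would violate (R3). By (R1),
$$(b,u-1)\text{ signs from }q\text{ for all }b\ne\sigma_u,\qquad\text{and so }\tau(q)<u.\tag{3}$$
Define
$$X^+=\{q\notin X_\emptyset:\ q\text{ is resolved at some time }u\le t_0\}.$$

From any $q\in X_\emptyset$, the run $(\ell(q),\tau(q))$ leads to a state resolved at time $\tau(q)$. In particular we can go from $q_0$ to a state resolved at time $t_0$.

Take any state resolved at a time $u\le t_0$. Either it lies in $X^+$, or it lies in $X_\emptyset$. In the second case the run just described leads to a state resolved at a time smaller than $u$, by (3). This can happen only finitely often, so we arrive in $X^+$. As foreign runs preserve being resolved, $X^+$ is a trap. It is disjoint from $X_\emptyset$ by definition.

*Case $n\ge3$.* Suppose that $q\in X^+\cap X_A$ with $A\ne\emptyset$. Then $q$ is resolved at some time $u\le t_0$, and some $a$ protects $q$ at time $v_A(q)\ge t_0-1\ge u-1$. Choose $b\notin\{a,\sigma_u\}$. The run $(b,u-1)$ signs from $q$ by (3), contradicting (P1).

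*Case $n=2$.* Call $q$ *cancelled at time $w$* if both signers protect it at time $w$. Foreign runs preserve this property, and by (P1) it implies $\tau(q)>w$. Define
$$X^-=\{q\notin X_\emptyset:\ q\text{ is cancelled at some time }w\ge t_0\}.$$

Let $q\in X_\emptyset$, and let $b$ be the signer other than $\ell(q)$. From $q$, perform $(b,\tau(q))$ and then $(\ell(q),\tau(q))$. The first run aborts, by the definition of $\ell(q)$. The second then aborts by (R3). So the resulting state is cancelled at time $\tau(q)$. In particular we can go from $q_0$ to a state cancelled at time $t_0$.

A state cancelled at a time $w\ge t_0$ lies either in $X^-$ or in $X_\emptyset$. In the second case these two runs lead to a state cancelled at a time larger than $w$. Times are bounded by $L$, so we arrive in $X^-$. Hence $X^-$ is a trap, disjoint from $X_\emptyset$.

Finally, $\tau>t_0$ on $X^-$ and $\tau<t_0$ on $X^+$. So these two traps are disjoint. ∎

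## Appendix B Proof of Theorem 2

Choose $0<\gamma<1/4$ with $H(2\gamma)\le\delta/2$, and put
$$s=\lfloor n/2\rfloor,\qquad k=\lceil(d+1)\gamma^{-1}\ln n\rceil,\qquad N=k(L+1).$$
For large $n$ we have $N\le n^{d+1}$, $k+1\le\gamma n/2$ and $s-k\ge n/3$.

Fix the randomness $\omega$ of the setup and of the main protocol. This fixes all snapshots and the immutable data of $T$. The distribution of a run's outcome and final state then depends only on the run and on the state from which it starts. Condition (R2) holds. All probabilities below are conditional on $\omega$, and all estimates are uniform in $\omega$.

**A reference experiment.** Choose $A\subseteq[n]$ uniformly among the sets of size $s$. For $r=1,\dots,N$, choose $b_r$ uniformly among the members of $A$ that were not used in the preceding $k$ runs. Perform the run $(b_r,t_r)$, where $t_r=\lfloor(r-1)/k\rfloor$.

The first $k$ runs have time $0$ and abort. The last run has time $L$ and signs.

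Let $Z_r$ consist of the state of $T$ before run $r$ and the list of signers of the preceding $\min\{k,r-1\}$ runs. It takes at most $2^{(1-\delta)n}n^k$ values. For each value $z$ of positive probability, define
$$D(r,z)=\{b\in[n]:\ \Pr[b\notin A\mid Z_r=z]<1/n\}.$$
These are the signers whose membership in $A$ is almost certain. If $D=D(r,z)$ is nonempty, then
$$s\ge\sum_{b\in D}\Pr[b\in A\mid Z_r=z]>|D|(1-1/n)\ge|D|-1 .$$
So $|D|\le s$ in all cases.

**A constant fraction of $A$ is uncertain.** Say that $A$ is *near* $D$ if $|A\setminus D|<\gamma n$. Since $|D|\le|A|$, the two sets then differ in fewer than $2\gamma n$ elements. So at most $2^{\delta n/2}$ sets are near a given $D(r,z)$.

As $\binom ns\ge2^n/(n+1)$, the probability that $A$ is near some $D(r,z)$ is at most
$$N\cdot2^{(1-\delta)n}n^k\cdot2^{\delta n/2}\cdot\frac{n+1}{2^n}=o(1).$$

Call run $r$ *exposed* if $b_r\notin D(r,Z_r)$ and $b_r\ne\sigma_{t_r+1}$. The second condition is void when $t_r=L$. Suppose that $A$ is near none of the sets $D(r,z)$. Given $A$ and everything before run $r$, that run is exposed with probability at least
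$$\frac{\gamma n-k-1}{s}\ge\gamma .$$
So the probability that some $k$ consecutive runs contain no exposed run is at most
$$N(1-\gamma)^k\le Nn^{-(d+1)}=o(1).$$

For $1\le j\le k$ and $r+j\le N$, let $E_{r,j}$ be the event that run $r$ is exposed and aborts, and run $r+j$ signs. The first signing run is preceded by $k$ aborting runs, and with probability $1-o(1)$ one of them is exposed. Hence, for large $n$,
$$\sum_{r,j}\Pr[E_{r,j}]\ge\tfrac12.\tag{4}$$

**Bounding one event.** Fix $r$ and $j$. Call a tuple $\beta=(\beta_0,\dots,\beta_j)\in[n]^{j+1}$ *admissible* if $\beta_0$ differs from $\beta_1,\dots,\beta_j$ and, when $t_r<L$, from $\sigma_{t_r+1}$.

Let $g(z,\beta)$ be the probability that, when the runs
$$(\beta_0,t_r),\ (\beta_1,t_{r+1}),\ \dots,\ (\beta_j,t_{r+j})\tag{5}$$
are performed from the state recorded in $z$, the first aborts and the last signs.

On the event $E_{r,j}$, the tuple $(b_r,\dots,b_{r+j})$ is admissible, because run $r$ is exposed and $j\le k$. Given $A$ and the past, this tuple takes any particular value with probability at most $(s-k)^{-(j+1)}$. Its choice does not depend on the coins used in the runs. Therefore
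$$\Pr[E_{r,j}]\le(s-k)^{-(j+1)}\sum_z\ \sum_{\substack{\beta\text{ admissible}\\ \beta_0\notin D(r,z)}}\Pr[Z_r=z]\,g(z,\beta).\tag{6}$$

**The attack.** Choose $(r,j)$ uniformly among the at most $Nk$ possible pairs. Choose $A$ and $b_1,\dots,b_{r-1}$ as in the reference experiment. Independently, choose $\beta$ uniformly in $[n]^{j+1}$. Give up unless $\beta$ is admissible and $\beta_0\notin A$. Otherwise take $h=\beta_0$, and perform the first $r-1$ runs of the experiment followed by the runs (5).

This is a rewinding attack. The signer $h$ has exactly one run, at time $t_r$. The largest time is $t_{r+j}\le t_r+1$, and $h$ does not take step $t_r+1$. All choices are made in advance and do not depend on $\omega$.

Given $(r,j)$, the attack succeeds with probability at least
$$n^{-(j+1)}\sum_z\ \sum_{\beta\text{ admissible}}\Pr[Z_r=z,\ \beta_0\notin A]\;g(z,\beta).$$
For $\beta_0\notin D(r,z)$ we have $\Pr[Z_r=z,\ \beta_0\notin A]\ge\Pr[Z_r=z]/n$. By (6), the success probability is thus at least
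$$\frac1n\Big(\frac{s-k}{n}\Big)^{j+1}\Pr[E_{r,j}]\ \ge\ \frac{\Pr[E_{r,j}]}{n\,3^{k+1}} .$$
Averaging over $(r,j)$ and using (4), we obtain a success probability of at least
$$\frac{1}{2\,nNk\,3^{k+1}}\ \ge\ n^{-C},$$
where $C$ depends only on $d$ and $\delta$.

This holds for every $\omega$, and hence on average over $\omega$. Some fixed value of the attacker's choices achieves at least the average, and that value is the required rewinding attack. ∎
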